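# Finite-Dimensional Information States for Worst-Case Control of Multivariable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a worst-case control problem has an exact information state whose dimension, like that of the Kalman filter, does not grow with the horizon. We consider minimal, time-invariant linear systems with an invertible state matrix, a known initial state, and independent interval bounds on the components of the disturbance and the sensor noise. An information state may be any continuous statistic that is updated recursively, evaluates the cost, and predicts the feasible observations. We prove that its dimension can stay bounded if and only if the Hankel matrix has finitely many rows and columns up to scaling, and each resulting block is, up to scaling and transposition, of one of four types: rank at most two, rank three with finite holonomy, a signed graph, or a ring. The criterion does not depend on the noise levels. When it fails, continuous encoders of any fixed dimension eventually incur a positive error on the set of feasible states. The criterion is invariant under system duality, but the dimension is not: we give a system that needs exponentially many coordinates and whose dual needs only quadratically many.

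## I. Introduction

An agent that controls a partially observed system must summarize a growing record of observations and actions. For a linear system with Gaussian noise, the conditional mean is a lossless summary of fixed dimension. In the *non-stochastic* approach, disturbances are known only to lie in bounded sets. The usual summary is then the *conditional range*, the set of states consistent with the record. Under interval bounds this set is a polytope, and its description may grow with every measurement.

Dave, Venkatesh, and Malikopoulos [1] define worst-case information states axiomatically, so that a summary need not look like a set. They also learn approximate summaries with recurrent encoders whose hidden state is a vector of fixed length. This raises a question: for which systems can a continuous encoder of fixed dimension be an *exact* information state at all times? Counting facets does not answer it, because a polytope with many facets may depend on the data through only a few parameters.

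We answer the question for minimal linear systems with an invertible state matrix and any number of independently bounded disturbances and sensors. Apart from blocks of order at most three, the systems that qualify are networks of a specific kind.

### A. Related Work

*1) Set-membership filtering:* The recursion for the conditional range goes back to Witsenhausen [2], and its sufficiency for minimax control to Bertsekas and Rhodes [3]. Exact finite-dimensional summaries are known under an energy bound, where the range is an ellipsoid [4], and when each measurement has a bounded number of preimages [5]. Neither setting covers interval-bounded sensor noise.

The closest work is by Hill, Luo, and Schwerdtfeger [6]. For scalar plants, they propagate the normal cones of the range using linear programming duality. They study the growth of the polytope numerically, and leave open both whether it levels off and the extension to multivariable plants. Our conformity relation in Section IV is a multivariable version of their alignment condition.

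*2) Finite-dimensional filters:* In the stochastic setting, the search for finite-dimensional filters has produced exceptional examples [7] and classification results based on estimation algebras [8]. We know of no published counterpart for interval-bounded noise. We borrow the use of the Borsuk–Ulam theorem against continuous encoders from approximation theory [9].

*3) Polyhedra with fixed normals:* Difference constraints [10] and octagons [11] are stable under intersection and under the addition of boxes. Generalized polymatroids [12] and bisubmodular polyhedra [13] have the dual properties. These facts underlie the sufficiency of our signed-graph type, for which we claim no novelty. Classes closed under Minkowski addition alone are studied in [14]. Our main task is the converse: to find all remaining types and to exclude every other system, whatever continuous representation is used.

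### B. Contributions and Organization

Under the assumptions of Section II, the contributions are: (1) a classification of the systems with continuous information states of bounded dimension, which are also exactly the systems whose ranges have boundedly many vertices (Theorem 1); (2) a method that turns an infinite orbit of projections into a lower bound on dimension, valid at all noise levels (Lemmas 4–7); and (3) an exponential gap between the dimensions needed by a system and by its dual (Theorem 2).

Section II formulates the problem. Section III states the classification and constructs the information states. Section IV proves necessity. Section V gives examples, and Section VI concludes.

## II. Modeling Framework

### A. Preliminaries

**1) Ranges:** Following [1], [15], $[[X]]$ is the set of feasible values of an uncertain variable $X$, and $[[X|y]]$ is its conditional range given $Y=y$. We write $\mathcal H$ for the Hausdorff distance. For a row vector $p$, the support function of a polytope $P$ is $h_P(p)=\max_{x\in P}px$.

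**2) Orbits:** A vector $d$ has a *finite orbit* under a matrix $S$ if the vectors $S^kd$, $k\ge0$, lie on finitely many lines through the origin. For a row vector $c$, we use $cS^k$. The members of an infinite orbit are nonzero and pairwise non-proportional. Hence an orbit is finite under $S$ if and only if it is finite under any given positive power of $S$.

**3) Matrices and graphs:** Using a rank factorization, we regard the columns $d$ of a finite matrix $G$ as vectors that span a space $\mathcal V$, and its rows $c$ as functionals that span $\mathcal V^*$. The entries of $G$ are the numbers $cd$. The matrix is *reduced* if no two rows and no two columns are proportional.

The *graph* of $G$ joins $c$ to $d$ when $cd\neq0$. We call $G$ *connected* if this graph is. Its *blocks* are the submatrices given by the connected components.

Let a set $I$ of rows and a set $J$ of columns form an invertible submatrix $G_{IJ}$. Stacking them into $C_I$ and $D_J$, we define
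$$Q_{I,J}:=\mathrm{Id}-D_JG_{IJ}^{-1}C_I .\tag{1}$$
This is the projection onto $\ker C_I$ along the span of $J$. In particular, $Q_{c,d}x=x-(cx/cd)\,d$.

### B. Problem Formulation

Starting from $X_0=0$, the state $X_t\in\mathbb R^n$ and the observation $Y_t$ satisfy
$$X_t=AX_{t-1}+BU_{t-1}+DW_t,\qquad Y_t=CX_t-V_t,\tag{2}$$
for $t=1,\dots,T$. The actions $U_t$ lie in a nonempty bounded subset of a Euclidean space. The memory is $M_t=(Y_{1:t},U_{0:t-1})$. The cost at time $t$ is any continuous function of $(X_t,U_t)$.

**Assumption 1.** The scalar components of all $W_t$ and $V_t$ range independently over $[-1,1]$. No column $D^j$ of $D$ and no row $C^i$ of $C$ is zero.

**Assumption 2.** The matrix $A$ is invertible, $(A,D)$ is controllable, and $(C,A)$ is observable.

Any other positive noise levels reduce to Assumption 1 by scaling $D^j$ and $C^i$. The state matrix of a sampled continuous-time system is always invertible.

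The conditional range $P_t=[[X_t|m_t]]$ evolves as
$$P_t=\{Ax+Bu_{t-1}+Dw: x\in P_{t-1},\ \|w\|_\infty\le1\}\cap\{x:\|Cx-y_t\|_\infty\le1\}.\tag{3}$$

We use the recursive characterization of information states in [1, Section III-B], and add continuity.

**Definition 1.** A *continuous information state of dimension $r$* is a sequence $\Pi_t=\sigma_t(M_t)$, $t=0,\dots,T$, with continuous maps $\sigma_t:[[M_t]]\to\mathbb R^r$, such that:

1. the worst-case cost given $(m_t,u_t)$ depends only on $(\sigma_t(m_t),u_t)$;
2. $\Pi_{t+1}=\bar f_t(\Pi_t,U_t,Y_{t+1})$ for some function $\bar f_t$;
3. $[[Y_{t+1}|m_t,u_t]]$ depends only on $(\sigma_t(m_t),u_t)$.

Let $r(T)$ be the least such dimension. It is finite, because the memory itself qualifies.

**Problem 1.** Find all systems (2) for which $\sup_Tr(T)<\infty$.

**Remark 1.** Without continuity, the whole memory could be encoded in one real number. Property 3 makes the problem independent of the cost, as the next lemma shows. We do not treat the weaker, cost-dependent notion in [1, Definition 1].

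**Lemma 1.** *For $t\le T-n$, the value $\sigma_t(m_t)$ determines $P_t$.*

*Proof.* Fix $n$ future actions. By properties 2 and 3 and induction, $\sigma_t(m_t)$ determines the set of feasible sequences $y_{t+1:t+n}$. This set is $\mathcal OP_t+Z$, where $\mathcal O$ stacks $CA,\dots,CA^n$ and the polytope $Z$ does not depend on $m_t$. Subtracting support functions recovers $\mathcal OP_t$, and $\mathcal O$ is injective. ∎

## III. Information States of Bounded Dimension

### A. The Classification

The entries of the Hankel matrix $H=[CA^{a+b}D]_{a,b\ge0}$ are the products of the row vectors $C^iA^a$ with the column vectors $A^bD^j$. By Assumption 2, two rows or columns of $H$ are proportional exactly when the corresponding vectors are.

Suppose that these vectors lie on finitely many lines. Keeping one from each line gives the *reduced Hankel matrix* $G$, with $\mathcal V=\mathbb R^n$. It is unique up to scaling and permuting rows and columns. The space $\mathbb R^n$ is the direct sum of the column spans of the blocks, since the rows of each block annihilate the columns of all the others.

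Now consider any connected matrix of rank three. A closed walk $c_0,d_1,c_1,\dots,d_k,c_k=c_0$ in its graph defines an automorphism $Q_{c_k,d_k}\cdots Q_{c_1,d_1}$ of the plane $\ker c_0$. Modulo scalars, these automorphisms form the *holonomy group*. Backtracking acts trivially, so the group is generated by finitely many cycles. Changing $c_0$ gives an isomorphic group.

**Definition 2.** A connected reduced matrix is *admissible* if, after scaling and permuting its rows and columns and possibly transposing it, it has one of the following types. Here $\nu$ is the number of rows and $e_1,\dots,e_\nu$ are the unit vectors.

1. *Planar:* Its rank is at most two.
2. *Spatial:* Its rank is three and its holonomy group is finite.
3. *Signed graph:* Every column is of the form $e_i$ or $e_i\pm e_j$.
4. *Ring:* Every column is of the form $e_i$ or $e_i\pm e_{i+1}$, where $e_{\nu+1}:=g e_1$ for some $g>0$.

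**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent.*

*(a) $\sup_T r(T)<\infty$.*

*(b) The number of vertices of $P_t$ is bounded over all times and memories.*

*(c) There is a finite set $\mathcal T$ of row vectors such that every $P_t$ equals $\{x: px\le h_{P_t}(p)\text{ for all }p\in\mathcal T\}$.*

*(d) $H$ has finitely many rows and columns up to scaling, and every block of $G$ is admissible.*

*If these conditions fail, then for every $r$ there are $t$ and $\delta>0$ with the following property. Every continuous map $[[M_t]]\to\mathbb R^r$ takes the same value at two memories whose conditional ranges are at Hausdorff distance at least $\delta$.*

The proof occupies the rest of this section and Section IV.

**Remark 2.** Condition (d) is unchanged when the columns of $D$ and the rows of $C$ are scaled, so the noise levels play no role. It is also unchanged when $(A,D,C)$ is replaced by the dual system $(A^\top,C^\top,D^\top)$.

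### B. Construction

For a finite matrix $G$, let $\mathcal L(G)$ be the smallest family of subspaces of $\mathcal V$ that contains $\{0\}$ and is closed under
$$L\mapsto L+\mathbb Rd,\qquad L\mapsto L\cap\ker c\tag{4}$$
for all columns $d$ and rows $c$. It contains $\mathcal V$, and taking annihilators maps it bijectively onto $\mathcal L(G^\top)$. Its members are direct sums of members of the families of the blocks.

**Lemma 2.** *If $G$ is admissible, then $\mathcal L(G)$ is finite.*

*Proof.* *Planar type.* The only possible proper nonzero members are the lines $\mathbb Rd$ and $\ker c$.

*Spatial type.* A *flag* is a pair $(c,L)$ with $L$ a line in $\ker c$, or a pair $(d,L)$ with $L$ a plane containing $d$. When $cd\ne0$, the operations (4) are mutually inverse bijections between the flags at $c$ and those at $d$. Closed walks act by the holonomy group, so each flag can be carried to only finitely many others. Let $\mathcal S$ be the finite set of flags reachable from those of the form $(c,\ker c\cap\ker c')$ or $(d,\operatorname{span}(d,d'))$.

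Consider the family consisting of $\{0\}$, $\mathcal V$, all $\mathbb Rd$, all $\ker c$, and the subspaces occurring in $\mathcal S$. Adding $d$ to a plane gives that plane or $\mathcal V$. Adding it to another line $\mathbb Rd'$ gives an initial flag. Adding it to the line of a flag $(c,L)\in\mathcal S$ gives a flag in $\mathcal S$ if $cd\ne0$, and gives $L$ or $\ker c$ otherwise. Intersections are dual. The family is therefore closed under (4).

*Signed graph.* Identify $\mathcal V$ with the column space, so that the rows are coordinates. We claim that each member of $\mathcal L(G)$ is spanned by vectors $e_i$ and $e_i\pm e_j$. Adding a column preserves this. To intersect with $\{x_i=0\}$, write each generator that involves $e_i$ as $e_i+\alpha$, where $\alpha=0$ or $\alpha=\pm e_j$ with $j\ne i$. Replace these generators by their pairwise differences, which are multiples of vectors of the same form.

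*Ring.* See Appendix A. ∎

**Lemma 3.** *In Theorem 1, (d) implies (c), and (c) implies (a) and (b).*

*Proof.* Assume (d). By Lemma 2, $\mathcal L=\mathcal L(G)$ is finite. The matrix $A$ permutes the lines spanned by the columns and by the rows, so it preserves $\mathcal L$.

Call a polytope *adapted* if the direction space of each of its faces belongs to $\mathcal L$. Translations and $A$ preserve this property. A face of $P+[-d,d]$ is a face of $P$ plus a face of the segment. A face of $P\cap\{x:|cx-y|\le1\}$ has direction space $L$ or $L\cap\ker c$, where $L$ is that of the smallest face of $P$ containing it. By (3), every $P_t$ is adapted.

Let $\mathcal T$ contain two opposite normals for each hyperplane in $\mathcal L$. For $\epsilon>0$, the polytope $P_t+\epsilon\sum_d[-d,d]$ is adapted and full-dimensional, so it is described by inequalities with normals in $\mathcal T$. Letting $\epsilon\to0$ gives (c).

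Now assume (c). Each vertex is determined by $n$ of the inequalities, which gives (b). The vector $\Pi_t=(h_{P_t}(p))_{p\in\mathcal T}$ determines $P_t$, so it has the three properties in Definition 1. Each coordinate is the value of a linear program whose right-hand side is affine in $m_t$. It is therefore continuous on $[[M_t]]$, which gives (a). ∎

**Remark 3.** The update of this information state consists of $|\mathcal T|$ linear programs with fixed constraint matrices. It is Lipschitz, with a constant independent of $t$.

**Remark 4.** A signed-graph block with $\nu$ rows contributes at most $3^\nu-1$ vectors to $\mathcal T$, because the annihilators of its subspaces are spanned by vectors in $\{0,\pm1\}^\nu$. Its family contains at most $\nu^2$ lines, so its transpose contributes at most $2\nu^2$ vectors.

## IV. Lower Bounds on the Dimension

We first show that long chains of normal cones force a large dimension. We then construct such chains from infinite orbits. Finally, we classify the matrices that have no infinite orbits.

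A fixed sequence of actions only translates the states and observations, so we take $B=0$ throughout.

### A. Chains of Normal Cones

Fix $t$, and collect all disturbances and noises in $\zeta=(w_s,v_s)_{s\le t}$, a point of the unit cube. The true state $x_t(\zeta)$ and the observations are linear in $\zeta$. Let $P(\zeta)$ be the resulting conditional range.

A *costate trajectory* consists of row vectors $p_0,\dots,p_t$ and *multipliers* $q_1,\dots,q_t$ with
$$p_s=p_{s-1}A^{-1}+q_sC .$$
Its *weights* are the coordinates of $z=(p_{s-1}A^{-1}D,\ q_s)_{s\le t}$. We also use $z$ to name the trajectory. By (2),
$$p_tx_t=\sum_sq_sy_s+z\cdot\zeta .$$
Linear programming duality, with multipliers $q_s$ for the observation constraints, therefore gives
$$\phi_p(\zeta):=h_{P(\zeta)}(p)-px_t(\zeta)=\min_{z:\ p_t=p}\big(\|z\|_1-z\cdot\zeta\big).\tag{5}$$
For fixed $p$, the minimum may be restricted to finitely many basic solutions, independent of $\zeta$.

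A *pattern* is a point $\tau$ of the cube with entries in $\{0,\pm1\}$. A trajectory *conforms* to $\tau$ if every nonzero weight $z_i$ has sign $\tau_i$. Let $\mathcal K(\tau)$ be the set of endpoints $p_t$ of conforming trajectories. It is a closed polyhedral cone. By (5), it is the normal cone of $P(\tau)$ at the true state.

Write $\tau\preceq\tau'$ if $\tau'$ agrees with $\tau$ wherever $\tau$ is nonzero. A *chain of length $K$* is a sequence
$$\tau^0\preceq\dots\preceq\tau^K\quad\text{with}\quad\mathcal K(\tau^0)\subsetneq\dots\subsetneq\mathcal K(\tau^K).$$

**Lemma 4.** *Suppose there is a chain of length $K$ at time $t$.*

1. *There is $\delta>0$ such that every continuous map $[[M_t]]\to\mathbb R^r$ with $r<K-n$ identifies two memories whose ranges are at distance at least $\delta$.*
2. *Some $P_t$ has at least $K/n-1$ vertices.*

*Proof.* Choose $p^k\in\mathcal K(\tau^k)\setminus\mathcal K(\tau^{k-1})$, and let $\phi=(\phi_{p^1},\dots,\phi_{p^K})$. The supports of the patterns increase strictly, so the sets $\Delta_j=\operatorname{conv}(\tau^j,\dots,\tau^K)$ are nested simplices. Put $\Delta_{K+1}=\emptyset$.

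If $\zeta\in\Delta_j\setminus\Delta_{j+1}$, then $|\zeta_i|=1$ exactly on the support of $\tau^j$, where $\zeta$ agrees with $\tau^j$. By (5),
$$\phi_{p^k}(\zeta)=0\ \text{ for }k\le j,\qquad \phi_{p^k}(\zeta)>0\ \text{ for }k>j.\tag{6}$$

Triangulate $\Delta_0$ so that $\phi$ is affine on each cell. Every cell of full dimension in $\Delta_{j+1}$ is a facet of a cell of full dimension in $\Delta_j$. Thus some $K$-dimensional cell $\Sigma$ has one vertex in each set $\Delta_j\setminus\Delta_{j+1}$. By (6), the images of these vertices are affinely independent. Hence $\phi$ is affine and injective on $\Sigma$.

For part 1, fix a $(K-1)$-sphere in $\Sigma$. The encoder and $x_t$ together map it continuously into $\mathbb R^{r+n}$, where $r+n\le K-1$. By the Borsuk–Ulam theorem, two antipodal points $\zeta,\zeta'$ have the same image. The quantity $\|\phi(\zeta)-\phi(\zeta')\|_\infty$ has a positive lower bound independent of the encoder. Since $x_t(\zeta)=x_t(\zeta')$, it is at most $\max_k\|p^k\|\cdot\mathcal H(P(\zeta),P(\zeta'))$.

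For part 2, suppose that every range has at most $N$ vertices. Each vertex of $P(\zeta)$ is the image of a basic solution of the constraints on the noises. It thus comes from a fixed finite list of affine functions of $\zeta$. On some subset of $\Sigma$ of positive $K$-dimensional measure, the same $N$ functions give all the vertices. Together with $x_t$, they determine $\phi$, so they form an affine map into $\mathbb R^{n(N+1)}$ that is injective on this subset. By Fubini's theorem, this map has rank $K$ on $\Sigma$. Therefore $n(N+1)\ge K$. ∎

### B. From Infinite Orbits to Long Chains

A *schedule* is a window of consecutive time steps together with a set of *constrained* weights in that window. A trajectory *obeys* it if these weights vanish.

- A schedule is *backward with matrix $S$* if, for every $p$, exactly one obeying trajectory ends at $p$, and it starts at $pS$.
- It is *forward with matrix $S$* if, for every $p$, exactly one obeying trajectory starts at $p$, and it ends at $pS$.

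Concatenating schedules of the same kind multiplies their matrices.

**Lemma 5.** *Suppose that a backward schedule with matrix $S$ has a weight equal to $pd$, where $p$ is the endpoint. If $d$ has an infinite orbit under $S$, then there are arbitrarily long chains.*

*Proof.* After repeating the schedule, we may assume that it lasts at least $n$ steps. Run it for $R$ rounds, numbered $0,\dots,R-1$ from last to first. The weights of an obeying trajectory are linear functionals of its final value $p$. Let $\mathcal A_k$ be the hyperplane arrangement defined by the nonzero functionals of rounds $0,\dots,k-1$.

These functionals include $p\mapsto pS^id$ for $i<k$, so the number of open chambers of $\mathcal A_k$ tends to infinity. Each chamber splits into at most $b$ chambers of $\mathcal A_{k+1}$, where $b$ is independent of $k$. A tree with at most $b$ children per node and at most $N$ branching nodes on each path has at most $b^N$ leaves. Thus, for large $R$, there are nested chambers $\Omega_0\supseteq\dots\supseteq\Omega_R$ with as many strict inclusions as we wish.

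Fix $p^*\in\Omega_R$, and let $\tau^0$ be the sign pattern of the obeying trajectory that ends at $p^*$. Suppose that $k\ge1$, that $\Omega_{k+1}\ne\Omega_k$, and that $\tau\succeq\tau^0$ agrees with $\tau^0$ in rounds $0,\dots,k$. We enlarge $\mathcal K(\tau)$ by changing round $k-1$ only.

A trajectory conforming to $\tau$ obeys the schedule in rounds $0,\dots,k$. Hence
$$p^*\in\mathcal K(\tau)\subseteq\overline{\Omega}_{k+1}.$$
Choose $p'\in\Omega_k\setminus\overline\Omega_{k+1}$. Let $p$ be the last point of the segment from $p^*$ to $p'$ that lies in $\mathcal K(\tau)$, and let $z$ be a conforming trajectory ending at $p$. Since $p\in\Omega_k$, the signs of $z$ in rounds $0,\dots,k-1$ are exactly those of $\tau^0$.

By observability, a trajectory can go from zero to any value within one round. So there is a trajectory $z'$ that vanishes before round $k-1$, obeys the schedule after that round, and ends at $p'-p$. Form $\tau'$ by replacing the zeros of $\tau$ in round $k-1$ with the signs of $z'$. In the later rounds, every zero of $\tau$ belongs to an identically zero functional, so $z'$ vanishes there too.

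For small $\epsilon>0$, the trajectory $z+\epsilon z'$ therefore conforms to $\tau'$. Its endpoint lies outside $\mathcal K(\tau)$. Applying this step at every second strict inclusion, in decreasing order of $k$, gives the required chains. ∎

**Lemma 6.** *Suppose that a forward schedule has a matrix $S$ with real eigenvalues, and that some trajectory from $0$ to $c$ violates exactly one of its constraints. If $c$ has an infinite orbit under $S$, then there are arbitrarily long chains.*

*Proof.* Each weight of the obeying trajectory that starts at $cS^k$ is, for large $k$, an exponential polynomial in $k$ with real bases. Its sign eventually depends only on the parity of $k$. Choose an even $a$ such that this holds for all weights when $k\ge a-1$.

A *round* now consists of $a$ copies of the schedule. Its *inlet* is the distinguished constraint in the first copy. Put $\xi_k=cS^{a-1+ak}$. A trajectory that violates only the inlet goes from $0$ to $\xi_0$ in one round. An obeying trajectory goes from $\xi_k$ to $\xi_{k+1}$, with a sign vector $\theta$ that is independent of $k$.

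The directions of the $\xi_k$ are distinct. Along a subsequence, their angles to a limit direction are less than $\pi/2$ and strictly decreasing. Circular cones of such angles are convex. For any $K$, we can thus choose $k_0>\dots>k_K$ so that the vectors $\xi_{k_i}$ lie in an open half-space and
$$\xi_{k_i}\notin\operatorname{cone}(\xi_{k_0},\dots,\xi_{k_{i-1}}).\tag{7}$$

Take $n$ initial steps, followed by rounds numbered $k_0,k_0-1,\dots,0$. Let $z^i$ vanish before round $k_i$, use the inlet of that round, and obey the schedule afterwards. It ends at $\xi_{k_i}$. Let $\tau^0$ be the sign pattern of $z^0$. Obtain $\tau^i$ by replacing the zeros of $\tau^{i-1}$ with the signs of $z^i$.

Consider a trajectory conforming to $\tau^i$. All its weights vanish during the initial steps, so by controllability its costate vanishes there. Afterwards, it can violate only the inlets of rounds $k_0,\dots,k_i$, with the signs of $z^0,\dots,z^i$, respectively. By forward uniqueness, it is a nonnegative combination of $z^0,\dots,z^i$.

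By (7), the ray $\xi_{k_0}+\lambda\xi_{k_i}$, $\lambda\ge0$, therefore has a last point $p\ne0$ in $\mathcal K(\tau^{i-1})$. A conforming trajectory $z$ ending at $p$ is a nonzero nonnegative combination of $z^0,\dots,z^{i-1}$. In rounds $k_i,\dots,0$, both its sign vector and $\tau^{i-1}$ equal $\theta$. For small $\epsilon>0$, the trajectory $z+\epsilon z^i$ thus conforms to $\tau^i$ and ends outside $\mathcal K(\tau^{i-1})$. ∎

Call a finite matrix *periodic* if all its rows and columns have finite orbits under every product of the projections (1).

**Lemma 7.** *If the lengths of chains are bounded, then $H$ has finitely many rows and columns up to scaling, and every block of $G$ is periodic.*

*Proof.* An *idle step* constrains all multipliers and no other weights. It is backward with matrix $A$, and its weights include $pD^j$. By Lemma 5, each $D^j$ has a finite orbit under $A$. Since $A$ is invertible, some power $A^m$ has all the vectors $A^bD^j$ as eigenvectors. They span $\mathbb R^n$, so $A^m$ has real eigenvalues.

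A sequence of $m$ idle steps is forward with matrix $A^{-m}$. One nonzero multiplier in its last step produces $C^i$. By Lemma 6, each $C^i$ has a finite orbit too. Thus $G$ exists.

Replace $m$ by a multiple so that all rows and columns of $G$ are eigenvectors of $\Lambda=A^m$. A row and a column with $cd\ne0$ share their eigenvalue. Hence $\Lambda$ is scalar on each block and commutes with the projections of that block.

In a window of $m$ steps, every row $c$ of $G$ has a multiplier that adds a multiple of $c$ to the endpoint. If all multipliers vanish, every column $d$ has a weight that is a nonzero multiple of $pd$, where $p$ is the endpoint. Given an invertible submatrix $G_{IJ}$ of a block, define two $m$-step schedules.

- The first constrains all multipliers except one for each row in $I$. It imposes $p_{\rm end}=p_{\rm start}\Lambda^{-1}+\lambda C_I$, with $\lambda$ free.
- The second constrains all multipliers and one weight for each column in $J$. It imposes $p_{\rm end}=p_{\rm start}\Lambda^{-1}$ and $p_{\rm end}D_J=0$.

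In either order, the condition on $D_J$ determines $\lambda$. The first followed by the second is forward with matrix $Q_{I,J}\Lambda^{-2}$. The opposite order is backward with matrix $Q_{I,J}\Lambda^{2}$. So every product $Q$ of projections of a block is realized, up to a power of $\Lambda$, by schedules of both kinds. We append $m$ idle steps to each.

Lemma 5 now shows that all columns of the block have finite orbits under $Q$. Consequently, there are $a,b\ge1$ such that each $Q^ad$ is zero or an eigenvector of $Q^b$. These vectors span the image of $Q^a$ within the block, and $Q$ is the identity on the other blocks. Thus $Q^b$ has real eigenvalues. Apply Lemma 6 to the schedule for $Q^b$, using a single multiplier in the final idle steps. It shows that all rows have finite orbits. ∎

### C. Classification of Periodic Matrices

**Lemma 8.** *Periodicity is preserved by scaling, transposition, taking submatrices, and taking Schur complements.*

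*Proof.* Scaling leaves (1) unchanged, and transposition transposes it. For the other two operations, it therefore suffices to consider column orbits.

The space of a submatrix is the span of its columns modulo the common kernel of its rows. Its projections are induced by the corresponding projections of $G$.

The Schur complement of $G_{I_0J_0}$ has the space $\ker C_{I_0}$, the columns $Q_{I_0,J_0}d$, and the restrictions of the remaining rows. Its projections satisfy $Q'_{I,J}Q_{I_0,J_0}=Q_{I\cup I_0,J\cup J_0}$.

In both cases, an infinite orbit lifts to an infinite orbit for $G$. ∎

**Lemma 9.** *Let $G$ be periodic. Let $c_1,c_2$ be non-proportional rows and $d_1,d_2$ non-proportional columns, with all $c_id_j\ne0$. Then the cross-ratio*
$$\rho=\frac{(c_1d_1)(c_2d_2)}{(c_1d_2)(c_2d_1)}$$
*is not $1$. If $G$ is connected and has rank at least three, then $\rho=-1$.*

*Proof.* Assume that $\rho\ne-1$. Scale so that $c_2d_2=\rho$ and the other three entries are $1$. Put $Q=Q_{c_1,d_2}Q_{c_2,d_1}$ and $\xi=d_2-d_1$. For a column $d$, let $x=d-(c_1d)d_1\in\ker c_1$. Direct computation gives, for $k\ge1$,
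$$Q^kd=x+(1+\rho+\dots+\rho^{k-1})(c_2x)\,\xi .$$
The sums are distinct. Periodicity thus forces $c_2x=0$ or $x\in\mathbb R\xi$.

The vectors $x$ span $\ker c_1$, on which $c_2$ does not vanish. Hence $c_2\xi=\rho-1$ is nonzero, which proves the first claim.

It follows that $\mathcal V=E\oplus F$, where $E=\operatorname{span}(d_1,d_2)$ and $F=\ker c_1\cap\ker c_2$. We have shown that each column lies in $E$ or in $F+\mathbb Rd_1$. Exchanging $d_1$ and $d_2$, we conclude that each column lies in $E\cup F$. By transposition, each row annihilates $E$ or $F$. If the rank is at least three, then $F$ contains a nonzero column, and $G$ is disconnected. ∎

**Lemma 10.** *Every connected, reduced, periodic matrix $G$ is admissible.*

*Proof.* We may assume that the rank is at least three.

*Step 1: A pivot.* Let $c$ and $d$ be adjacent, both of degree at least two. Such a pair exists, since otherwise the graph is a star and the rank is one. Scale so that the nonzero entries of row $c$ and column $d$ are $1$. Let $G'$ be the Schur complement of the entry $cd$.

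Take any row $a\ne c$ adjacent to $d$ and any column $f\neq d$ adjacent to $c$. By Lemma 9,
$$G_{af}\in\{0,-1\},\qquad G'_{af}=G_{af}-1\in\{-1,-2\}.\tag{8}$$
All other entries are unchanged. The remaining neighbors of $d$ are thus joined in $G'$ to all remaining neighbors of $c$, so $G'$ is connected.

*Step 2: Rank three.* In the plane $\ker c$, consider the lines spanned by the columns of $G'$ and the kernels of its rows. There are at least three such lines, since otherwise $G'$ would be disconnected.

Let $Q$ be the product along a closed walk from $c$. Periodicity, applied to $QQ_{c,d}$, shows that each of these lines has a finite orbit under $Q$. A power of $Q$ then fixes three lines and is scalar on $\ker c$. So the holonomy group is a finitely generated torsion subgroup of the linear group $\mathrm{PGL}_2(\mathbb R)$. Schur's theorem states that a finitely generated torsion group of complex matrices is finite [16]. Hence $G$ is spatial.

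From now on, the rank is at least four. Call a row or column *heavy* if its degree is at least three.

*Step 3: A heavy row and a heavy column cannot be adjacent.* Otherwise, take them as $c$ and $d$ in Step 1. Choose two further neighbors $a,a'$ of $d$ and two further neighbors $f,f'$ of $c$. By (8), their cross-ratio in $G'$ is positive. Since $G'$ is connected and has rank at least three, Lemmas 8 and 9 show that the two rows or the two columns are proportional in $G'$.

By symmetry, we may assume that $a-c=\lambda(a'-c)$ with $\lambda\in\{1,2\}$. If $\lambda=1$, then $G$ is not reduced. If $\lambda=2$, then $G_{af}=G_{af'}=-1$. The rows $a,c$ and the columns $f,f'$ then have cross-ratio $1$ in $G$, contrary to Lemma 9.

*Step 4: Heavy rows and heavy columns cannot both exist.* Otherwise, take a shortest path among all those that join a heavy column $d$ to a heavy row $c$. Its length is at least three, and its interior vertices have degree two. Let $\mathcal A$ and $\mathcal F$ be the sets of neighbors of $d$ and of $c$, respectively, that are not on the path. Each set has at least two members. By Step 3, all these members have degree at most two.

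Suppose first that no edge joins $\mathcal A$ to $\mathcal F$. Scale so that $ad=cf=1$ for all $a\in\mathcal A$ and $f\in\mathcal F$. The path forms an invertible bidiagonal submatrix, whose inverse has a nonzero entry in position $(d,c)$. Its Schur complement is therefore a nonzero constant on $\mathcal A\times\mathcal F$. By Lemma 9, two of these rows, or two of these columns, coincide in the Schur complement. The same vector was subtracted from both, and they agree on the path. So they coincide in $G$, a contradiction.

Hence some edge joins $\mathcal A$ to $\mathcal F$. The shortest path is then of the form $d,a_1,f_1,c$, and there is a second path $d,a_2,f_2,c$. Choose $a_3\in\mathcal A\setminus\{a_2\}$ and $f_3\in\mathcal F\setminus\{f_2\}$, non-adjacent if possible. Let $x_0,\dots,x_3$ be the coefficients of the columns $d,f_1,f_2,f_3$. After scaling, the rows of the resulting $4\times4$ submatrix are
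$$x_0-x_1,\qquad x_0-x_2,\qquad x_0-\kappa x_3,\qquad x_1+gx_2-x_3,$$
with $g\ne0$.

This submatrix is invertible. For $\kappa=0$, that is immediate. If $\kappa\ne0$, all candidate pairs $a_3,f_3$ were adjacent. The degree bounds then force the eight vertices to be the whole graph, and $G$ has rank at least four.

The columns are thus the unit vectors of $\mathbb R^4$. A projection along one of them overwrites one variable so as to annul one row. We use three products of such projections.

- The assignments $x_2\leftarrow x_0$, $x_1\leftarrow x_3-gx_2$, $x_0\leftarrow x_1$ fix $x_3$ and send $x_0$ to $x_3-gx_0$. The orbit of $f_3$ is infinite unless $g=1$. So $g=1$.
- The assignments $x_1\leftarrow x_0$, $x_3\leftarrow x_1+x_2$, $x_0\leftarrow\kappa x_3$ fix $x_2$ and send $x_0$ to $\kappa(x_0+x_2)$. The orbit of $f_2$ is infinite unless $\kappa\in\{0,-1\}$.
- The assignments $x_3\leftarrow x_1+x_2$, $x_0\leftarrow\kappa x_3$, $x_2\leftarrow x_0$, $x_0\leftarrow x_1$, $x_1\leftarrow x_3-x_2$, $x_2\leftarrow x_0$ send $(x_1,x_2)$ to $((1-\kappa)(x_1+x_2),\,x_1)$.

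The last map has eigenvalues $(1\pm\sqrt5)/2$ for $\kappa=0$ and $1\pm\sqrt3$ for $\kappa=-1$. In each case the moduli differ, and $(1,0)$ is not an eigenvector. The orbit of $f_1$ is therefore infinite, which contradicts Lemma 8.

*Step 5: Graphs with gains.* After transposing if necessary, every column has at most two nonzero entries. Identify $\mathcal V$ with the column space. Form a simple connected graph on the rows by joining $i$ to $j$ when some column $d$ has nonzero entries $d_i$ and $d_j$.

Give the directed edge $(i,j)$ the *gain* $|d_j/d_i|$. By Lemma 9, it does not depend on the choice of $d$. The projection $Q_{i,d}$ clears coordinate $i$ and adds its value, multiplied by $-d_j/d_i$, to coordinate $j$.

If the product of the gains around every cycle is $1$, scaling the rows makes all gains $1$. Then $G$ is of signed-graph type.

Otherwise, take a shortest cycle whose product $g$ differs from $1$. It has no chord, since a chord would split it into two shorter cycles whose products multiply to $g$. If it contains all rows, scaling gives the ring type.

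If it does not, some column $d$ joins a row $i$ on the cycle to a row $j$ off it. Let $Q$ be the product of projections that carries coordinate $i$ once around the cycle. Then
$$Q^kd=(\pm g)^kd_ie_i+d_je_j ,$$
which is an infinite orbit. This contradiction completes the proof. ∎

*Proof of Theorem 1.* Lemma 3 shows that (d) implies (c), and that (c) implies (a) and (b). Suppose that (d) fails. By Lemmas 7 and 10, there are arbitrarily long chains. Part 2 of Lemma 4 shows that (b) fails, and part 1 gives the last assertion of the theorem. By Lemma 1, that assertion implies $r(t+n)>r$. Since $r$ is arbitrary, (a) fails too. ∎

## V. Examples

*1) Tracking in the plane:* Consider a continuous, obstacle-free version of the pursuit example in [1], in which the hidden state is the position of a target and $A=\mathrm{Id}_2$. All blocks are planar. The dimension is thus bounded for any finite spanning collections of disturbance directions and sensors. In contrast, the dimension is unbounded for a double integrator with a disturbance on the velocity, since that column has an infinite orbit under $A$.

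*2) An exception in dimension three:* Let $A=C=\mathrm{Id}_n$. Let the columns of $D$ be all $e_i$, all $e_i-e_j$ with $i<j$, and the all-ones vector $\mathbf 1$. This describes $n$ measured reservoirs with individual leaks, pairwise transfers, and a common inflow.

For $n=3$, identify each plane $\{x_i=0\}$ with $\mathbb R^3/\mathbb R\mathbf 1$. A step through the column $\mathbf 1$ acts as the identity, and a step through $e_i-e_j$ exchanges two coordinates. The holonomy group is finite, so the dimension is bounded. For $n\ge4$, the matrix has both a heavy row and a heavy column, so the dimension is unbounded.

*3) Lossy rings:* Let $n\ge3$ measured reservoirs form a ring. Give each link a fixed conversion factor, and let the product of these factors be a positive number $g\ne1$. The dimension is bounded. Attaching one more measured reservoir by a single link makes it unbounded, by Step 5 of Lemma 10 together with Lemmas 7, 4, and 1.

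*4) A star and its dual:* In the next system, a central reservoir exchanges material with $n-1$ others. Its dual describes $n$ independently drifting clocks, with one reference clock measured directly and the others measured relative to it.

**Theorem 2.** *Let $n\ge2$, $A=C=\mathrm{Id}_n$, and $D=[e_1,\ e_1-e_2,\ \dots,\ e_1-e_n]$. Under Assumption 1,*
$$\binom{n-1}{\lfloor (n-1)/2\rfloor}\le\sup_Tr(T)\le3^n-1 .$$
*For the dual system $(A^\top,C^\top,D^\top)$, we have $\sup_Tr(T)\le2n^2$.*

The proof is in Appendix B.

## VI. Conclusion

We classified the minimal linear systems with an invertible state matrix and independent interval bounds that have continuous information states of bounded dimension. For this class, whenever any such information state exists, a finite set of support values of the conditional range provides one. For every other system in the class, continuous encoders of a fixed dimension eventually confuse ranges that are a definite distance apart.

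We have not treated singular state matrices or bounds that couple several noise components. Our lower bounds are worst-case statements, and they do not describe typical behavior under random noise. The growth rate of $r(T)$ in the unbounded case and its exact limit in the bounded case also remain open.

## Appendix A – Rings

We prove Lemma 2 for the ring type. The case $g=1$ is a signed graph, so let $g\ne1$. Define $e_i$ for all $i\in\mathbb Z$ by $e_{i+\nu}=ge_i$. Call the vectors $e_i$ and $e_i\pm e_j$ *elementary*.

For a subspace $L\subseteq\mathbb R^\nu$, call $i$ *live* if $e_i\notin L$. For live indices, write $i\sim j$ if $e_i\equiv\pm e_j$ modulo $L$. This equivalence relation is invariant under shifts by $\nu$. Since $g\ne1$, no class coincides with a nontrivial shift of itself. Two different classes *cross* if there are $i<i'<j<j'$ with $i,j$ in one and $i',j'$ in the other.

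We claim that every $L\in\mathcal L(G)$ is spanned by elementary vectors and has no crossing classes. This holds for $\{0\}$, and we check both operations in (4).

*Intersection with $\{x_i=0\}$.* The elimination used for signed graphs again produces elementary generators. The indices congruent to $i$ become singleton classes, and all relations among the other indices are unchanged. No crossing is created.

*Addition of a column.* The sum is again spanned by elementary vectors. Because $L$ has elementary generators, $\mathbb R^\nu/L$ has a basis with one vector for each shift orbit of classes. If the column involves at most one of these basis vectors, then at most one orbit ceases to be live, and the other classes are unchanged.

Otherwise, the column is $e_i\pm e_{i+1}$ with $i$ and $i+1$ live and in different orbits. Its effect is to merge the classes of $i+a\nu$ and $i+1+a\nu$ for each $a\in\mathbb Z$.

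Such a merger creates no crossing. Indeed, any third class divides the remaining integers into gaps, where we count the two outer gaps as one. A set avoids crossing that class exactly when it lies in a single gap, and adjacent integers outside the class lie in the same gap. Any crossing would involve at most two mergers, which we can perform in succession. This proves the claim.

Finally, suppose that $i\sim j$ and $j>i+\nu$. Then $i<i+\nu<j<j+\nu$ is a crossing. So $L$ is spanned by vectors $e_i$ and $e_i\pm e_j$ with $|i-j|<\nu$. These vectors lie on finitely many lines, and $\mathcal L(G)$ is finite. ∎

## Appendix B – Proof of Theorem 2

Here $G=D$ is of signed-graph type, so both upper bounds follow from Remark 4.

For the lower bound, let $\mu=\lfloor(n-1)/2\rfloor$. List the $\mu$-element subsets of $\{2,\dots,n\}$ as $\mathcal S_1,\dots,\mathcal S_K$. Begin with one step in which all disturbances and noises are zero, and label the following steps $s=1,\dots,K$. For $\theta\in[0,1]^K$, use $w_s=\mathbf 1$ and $v_s=\mathbf 1-\epsilon\beta_s$, where
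$$\beta_s^1=\mu(K-s)+\theta_s,\qquad \beta_s^i=s+\mathbb I(i\notin\mathcal S_s)\quad(i\ge2).$$
Let $\tau$ be the pattern obtained at $\epsilon=0$, and let $p^k$ be the indicator row vector of $\{1\}\cup\mathcal S_k$.

A trajectory conforms to $\tau$ exactly when it is zero through the first step, has $q_s\ge0$ afterwards, and enters each step with its first coordinate at least as large as every other coordinate. In particular, $p^k\in\mathcal K(\tau)$.

In (5), each of the finitely many basic solutions that do not conform has a positive value at $\tau$. So, for one sufficiently small $\epsilon>0$ and all $\theta$ and $k$,
$$\phi_{p^k}(\zeta)=\epsilon\min\sum_s q_s\beta_s ,$$
where the minimum is over conforming trajectories that end at $p^k$.

For such a trajectory, $(q_s^i)_s$ is a probability vector if $i\in\{1\}\cup\mathcal S_k$, and is zero otherwise. For $i\in\mathcal S_k$, its partial sums are at most those of $(q_s^1)_s$. Since $\beta^i_s$ is nondecreasing in $s$, the choice $q^i=q^1$ is optimal. Therefore
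$$\phi_{p^k}(\zeta)=\epsilon\min_s\big(\mu K+\theta_s+|\mathcal S_k\setminus\mathcal S_s|\big)=\epsilon(\mu K+\theta_k).$$

The true state does not depend on $\theta$, so distinct values of $\theta$ give distinct conditional ranges. By Lemma 1, a continuous information state with horizon $T\ge K+n+1$ maps $[0,1]^K$ continuously and injectively into $\mathbb R^r$. Invariance of domain gives $r\ge K$. ∎
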